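# A DIRECTION-ONLY METHOD OF POLYNOMIAL COMPLEXITY FOR LIPSCHITZ PSEUDOMONOTONE EQUATIONS UNDER ANY FIXED ACUTE ANGULAR ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free projection methods for monotone equations $F(x)=0$ combine a sufficient descent direction with exact values of $F$. This paper shows that the direction is enough by itself. Suppose that a query at $x$ returns only a unit vector, chosen by an adversary, whose angle with $F(x)$ has cosine at least a known $c>0$. Let $F$ be pseudomonotone and $L$-Lipschitz, with a zero within distance $R$ of the starting point. We give a deterministic method that, in every dimension, visits a point with $\|F(x)\|\le\epsilon$ within $(300/c)\max\{1,15LR/(c\epsilon)\}^{94/c^2}$ queries. If also $\|F(x)\|\ge\mu\|x-x^*\|$ everywhere, a restarted version converges R-linearly without observing any residual norm. Two lower bounds hold for deterministic methods in high dimension. The exponent cannot be smaller than $1/c$. If pseudomonotonicity is weakened to the separation property used by projection methods, no dimension-free bound exists for any $c<1$.

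**Keywords.** Derivative-free technique; pseudomonotone equations; sufficient descent condition; inexact directions; oracle complexity.

**AMS subject classifications.** 65H10; 65K15; 90C56; 90C60.

## 1. Introduction

Many equilibrium, saddle point and signal recovery problems lead to a large system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. We work in the wider class of maps that are pseudomonotone in the sense of Karamardian [1]:

$$F(y)^{\mathrm T}(x-y)\ge0\ \Longrightarrow\ F(x)^{\mathrm T}(x-y)\ge0,\qquad x,y\in\mathbb R^n. \tag{1.2}$$

Every zero $x^*$ of such a map has the separation property

$$F(x)^{\mathrm T}(x-x^*)\ge0,\qquad x\in\mathbb R^n. \tag{1.3}$$

Solodov and Svaiter [2] based their hyperplane projection method on (1.3). Zhang and Zhou [3] and Li and Li [4] combined it with spectral and conjugate gradient directions. Gao et al. [5] constructed spectral directions of RMIL type, and Hamiss et al. [6] recently gave further variants. A typical analysis, such as that of the two spectral directions in [5], first shows that

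$$F(x)^{\mathrm T}d\le-\delta\|F(x)\|^2,\qquad \|d\|\le C\|F(x)\|. \tag{1.4}$$

It then uses exact values of $F$ in the line search and in the projection.

In smooth minimization, directions satisfying (1.4) are all that is needed [7]. We ask whether this is also true for (1.1), and we discard even the length of $d$. Thus a *query* at $x$ returns only a unit vector $g$ such that

$$F(x)^{\mathrm T}g\ge c\|F(x)\|, \tag{1.5}$$

where $c\in(0,1]$ is known. The answer may be chosen adversarially and may depend on the whole history. If (1.4) holds and $F(x)\neq0$, then $g=-d/\|d\|$ is an admissible answer with $c=\delta/C$.

The usual arguments fail for every $c<1$. Let $F(x)=Jx$, where $J$ rotates the plane by a right angle, and let $g=(cJx-\sqrt{1-c^2}\,x)/\|x\|$. Every step along $-g$ increases both the residual and the distance to the solution. Moreover, the solution lies on the wrong side of the hyperplane through $x$ with normal $g$.

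With exact values, Dang and Lan [8] obtained an $O(\epsilon^{-2})$ bound for Lipschitz problems under (1.3). The closest result with errors is due to Vasin et al. [9, Theorem 4.2]. They considered $L$-Lipschitz maps with $F(x)^{\mathrm T}(x-x^*)\ge\mu\|x-x^*\|^2$. They proved that the extragradient method converges linearly if the relative error in $F$ is at most a constant multiple of $\sqrt{\mu/L}$. This uses approximate magnitudes, and the tolerated angle tends to zero as the conditioning worsens.

For minimization, Vasin and Gasnikov [10] derived lower bounds under relative errors by potential theory. Scheinberg and Xiong [11] and Richtárik and Mahran [12] studied methods driven by gradient directions estimated from comparisons. We know of no published dimension-free bound for (1.1) under (1.5) with a fixed $c<1$ and arbitrary conditioning.

The results of this paper are the following.

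- For every fixed $c>0$ and every solvable Lipschitz pseudomonotone equation, a point with residual at most $\epsilon$ is visited within a number of queries polynomial in $LR/\epsilon$ and independent of $n$. Here $R$ bounds the initial distance to a solution. Logarithmically many vectors are stored (Theorem 3.1).
- Under a global error bound with a unique solution, the method can also recognize good points from directions alone. This gives R-linear convergence, at a cost per halving that is polynomial in the condition number for fixed $c$ (Theorem 3.2).
- For deterministic methods and $c<1$, condition (1.2) cannot be replaced by (1.3), even in the strong form assumed in [9]. In that class, the threshold $\sqrt{\mu/L}$ for dimension-free convergence is optimal up to a constant (Theorem 4.1).

A Krylov subspace argument also shows that the degree of the polynomial must grow as $c\to0$ (Proposition 4.1).

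Several ingredients have antecedents. Our auxiliary points solve variational inequalities on balls, in analogy with ball oracles in minimization [13]. Approximating them by inner iterations follows the proximal point idea [14], and Lemma 3.2 plays the role of cocoercivity of the Yosida approximation. The test in Section 3 uses the perceptron argument [15], and the adversaries in Section 4 follow Nemirovsky [16]. The new element is a recursion that carries an angle estimate from small balls to large ones without accumulating error.

Section 2 describes the method and counts its queries. Section 3 proves convergence, Section 4 gives the lower bounds, and Section 5 concludes.

## 2. Algorithm

The following notion explains the method, although the method never computes it. Let $\rho>0$ and $\|u\|=1$. We call $(\rho,u)$ a *normal pair at $x$* if

$$F(x-\rho u)\ \text{ is a positive multiple of }\ u.$$

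When $\rho$ is very small, a query at $x$ approximates $u$. When $\rho$ is close to the distance from $x$ to the solution set, $-u$ points almost exactly at the nearest solution. We therefore want to pass from estimates of $u$ at small radii to estimates at large radii.

Fix a resolution $\ell>0$ and set

$$\gamma=\tfrac78c,\qquad p=94/c^2 .$$

We measure the quality of an estimate $v$ of a unit vector $u$ by

$$E(u,v)=\|v\|^2+\gamma^2-2u^{\mathrm T}v. \tag{2.1}$$

If $E(u,v)\le0$, the angle between $u$ and $v$ has cosine at least $\gamma$. Averaging two estimates gives a quadratic gain:

$$E\Big(u,\frac{v+w}2\Big)=\frac12E(u,v)+\frac12E(u,w)-\frac14\|v-w\|^2. \tag{2.2}$$

The following procedure $V(x,r,\tau)$ takes a center $x$, a radius $r>0$ and a tolerance $\tau>0$.

**Algorithm 2.1** (the procedure $V(x,r,\tau)$).

*Step 1: If $\tau\ge1$, return $0$.*

*Step 2: If $r\le\ell$, query $x$, receive $g$, and return $\gamma g$.*

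*Step 3: Compute $v=V(x,r,9\tau/8)$.*

*Step 4: Compute $w=V(x',r',\tau/4)$, where*

$$x'=x-\frac r5\,v,\qquad r'=r-\frac r{10}\Big(\|v\|^2+\gamma^2-\frac{\tau\gamma^2}2\Big). \tag{2.3}$$

*Step 5: Return $(v+w)/2$.*

The outer iteration uses $V$ as its search direction. It needs neither a line search nor a projection.

**Algorithm 2.2.**

*Step 0: Take $x_0\in\mathbb R^n$, $R>0$ and $\ell>0$. Put $R_0=R$ and $k=0$.*

*Step 1: Put $r_k=(1-c^2/50)R_k$ and compute $v_k=V(x_k,r_k,1/2)$. If $R_k\le\ell$, stop.*

*Step 2: Put $d_k=-v_k/\|v_k\|$, or $d_k=0$ if $v_k=0$. Put $\alpha_k=c^2R_k/100$.*

*Step 3: Put $x_{k+1}=x_k+\alpha_kd_k$ and $R_{k+1}=(1-c^3/300)R_k$. Increase $k$ by one and return to Step 1.*

Let $m(r)$ be the least integer $m\ge0$ such that $(1-\gamma^2/20)^mr\le\ell$. The next lemma holds whatever unit vectors are given as answers.

**Lemma 2.1.** *Every call $V(x,r,\tau)$ terminates and has the following properties.*

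1. *Its output is a convex combination of $0$ and the vectors $\gamma g_i$, where the $g_i$ are the answers received during the call. In particular, the output has norm at most $\gamma$.*
2. *Every query point has the form $x-\sum_i\lambda_ig_i$ with $\lambda_i\ge0$, and lies within distance $2r/c$ of $x$.*
3. *It makes at most $36^{m(r)}/\tau$ queries and stores $O(1+m(r))$ vectors. For $\tau=1/2$, it makes at most $72\max\{1,r/\ell\}^p$ queries.*

*Proof.* We use induction on $m=m(r)$ and, for fixed $m$, on the least $j\ge0$ with $(9/8)^j\tau\ge1$. All claims are clear for calls that end in Step 1 or Step 2.

In the remaining case $\tau<1$ and $\|v\|\le\gamma$, so (2.3) gives

$$\tfrac45r\le r'\le(1-\gamma^2/20)\,r. \tag{2.4}$$

Hence $m(r')\le m-1$, and the induction hypothesis applies to Step 4 as well. This proves termination, part (1), and the form of the query points.

Since $\|v\|^2+\gamma^2/2\ge\sqrt2\,\gamma\|v\|\ge c\|v\|$, we have $\|x'-x\|\le2(r-r')/c$. This gives the distance bound in (2).

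The number of queries is at most

$$\frac89\cdot\frac{36^m}{\tau}+4\cdot\frac{36^{m-1}}\tau=\frac{36^m}\tau .$$

For $r>\ell$ we have $m\le1+20\gamma^{-2}\ln(r/\ell)$. Since $20\gamma^{-2}\ln36<p$, the bound for $\tau=1/2$ follows.

Finally, a call waiting in Step 3 needs no vector of its own. A call waiting in Step 4 holds $v$ and $x'$, and at most $m$ such calls are open at once. ∎

## 3. Convergence analysis

Let $\Omega$ be the solution set of (1.1), and let $B(x,\rho)$ denote a closed ball.

**Assumption 3.1.**

1. *$F$ is continuous and pseudomonotone on $\mathbb R^n$.*
2. *$\Omega\ne\emptyset$ and $\operatorname{dist}(x_0,\Omega)\le R$.*

We will use (1.2) in its contrapositive form

$$F(y)^{\mathrm T}(z-y)>0\ \Longrightarrow\ F(z)^{\mathrm T}(z-y)>0. \tag{3.1}$$

**Lemma 3.1.** *Let Assumption 3.1 hold, and let $\rho>0$. If $F$ has no zero in $B(x,\rho)$, then there is a normal pair $(\rho,u)$ at $x$. It satisfies $u^{\mathrm T}(x-x^*)\ge\rho$ for every $x^*\in\Omega$.*

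*Proof.* By Brouwer's theorem, the map $z\mapsto x-\rho F(z)/\|F(z)\|$ has a fixed point $y\in B(x,\rho)$. Take $u=F(y)/\|F(y)\|$. The inequality is (1.3) at $y=x-\rho u$. ∎

The next lemma is the only place where we need more than (1.3). Given a normal pair, it chooses a ball about a new center that almost touches the same hyperplane. This choice turns the implication (3.1) into a quadratic inequality.

**Lemma 3.2.** *Let Assumption 3.1 hold, and let $(\rho,u)$ be a normal pair at $x$. Let $x'\in\mathbb R^n$ and $\eta>0$ satisfy*

$$\rho':=\rho+u^{\mathrm T}(x'-x)-\eta>0.$$

*Then there is a normal pair $(\rho',u')$ at $x'$, and*

$$(u'-u)^{\mathrm T}(x'-x)\ge\frac\rho2\|u'-u\|^2-\eta. \tag{3.2}$$

*Proof.* Put $y=x-\rho u$. Every $z\in B(x',\rho')$ satisfies

$$u^{\mathrm T}(z-y)\ge u^{\mathrm T}(x'-x)+\rho-\rho'=\eta>0.$$

By (3.1), $F(z)^{\mathrm T}(z-y)>0$ on this ball. In particular, the ball contains no zero of $F$, so Lemma 3.1 provides $(\rho',u')$. Taking $z=x'-\rho'u'$ gives

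$$0<u'^{\mathrm T}(x'-\rho'u'-x+\rho u)=(u'-u)^{\mathrm T}(x'-x)-\rho(1-u^{\mathrm T}u')+\eta .$$

Since $1-u^{\mathrm T}u'=\frac12\|u'-u\|^2$, this proves (3.2). ∎

Call a point $z$ *regular* if $F(z)\ne0$ and

$$\|F(y)-F(z)\|\le\frac c{15}\|F(z)\|\qquad\text{for all }y\in B(z,\ell).$$

The following estimate is the core of the analysis. It must cover all radii $\rho\le r$ at once, because the radius $\rho'$ in Lemma 3.2 depends on the unknown vector $u$.

**Lemma 3.3.** *Let Assumption 3.1 hold. Suppose that all points queried during a call $V(x,r,\tau)$ are regular, and let $\bar v$ be its output. Then every normal pair $(\rho,u)$ at $x$ with $\rho\le r$ satisfies*

$$E(u,\bar v)\le\tau\gamma^2+8\Big(1-\frac\rho r\Big). \tag{3.3}$$

*Proof.* We use induction over the finite tree of calls. Put

$$a=\tau\gamma^2,\qquad \sigma=1-\rho/r .$$

(1) If the call ends in Step 1, then $E(u,0)=\gamma^2\le a$.

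(2) Suppose that it ends in Step 2. Then $y=x-\rho u$ lies in $B(x,\ell)$. By (1.5) and the regularity of $x$,

$$F(y)^{\mathrm T}g\ge\tfrac{14}{15}c\|F(x)\|\ge\tfrac{14}{16}c\|F(y)\|.$$

Thus $u^{\mathrm T}g\ge\gamma$, and so $E(u,\gamma g)\le0$.

(3) Suppose that $\bar v=(v+w)/2$. Since $\|\bar v\|\le\gamma\le1$, we always have $E(u,\bar v)\le4$. We may therefore assume that $\sigma<1/2$, that is, $\rho>r/2$.

The induction hypothesis for Step 3 says that

$$S:=\tfrac98a+8\sigma-E(u,v)\ge0. \tag{3.4}$$

Apply Lemma 3.2 with $x'$ from (2.3) and $\eta=ra/16$. This is allowed because

$$\rho'=\rho-\frac r5u^{\mathrm T}v-\frac{ra}{16}>r\Big(\frac12-\frac15-\frac1{16}\Big)>0 .$$

We obtain a normal pair $(\rho',u')$ at $x'$. Dividing (3.2) by $r/5$ and using $\rho>r/2$ gives

$$(u-u')^{\mathrm T}v\ge\tfrac54\|u-u'\|^2-\tfrac5{16}a. \tag{3.5}$$

Next we compare $\rho'$ with the radius $r'$ used in Step 4. By (2.3), (2.1) and (3.4),

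$$
\begin{aligned}
\frac{r'-\rho'}r&=\sigma-\frac1{10}\big(\|v\|^2+\gamma^2-2u^{\mathrm T}v\big)+\frac a{20}+\frac a{16}\\
&=\sigma+\frac1{10}\Big(\frac98a-E(u,v)\Big)=\frac\sigma5+\frac S{10}\ \ge\ 0 .
\end{aligned}
$$

Hence the induction hypothesis for Step 4 applies to $(\rho',u')$. Since $r'\ge4r/5$ by (2.4), it yields

$$E(u',w)\le\frac a4+8\,\frac{r'-\rho'}{r'}\le\frac a4+2\sigma+S. \tag{3.6}$$

By (3.5), the cost of replacing $u'$ with $u$ is

$$
\begin{aligned}
E(u,w)-E(u',w)&=-2(u-u')^{\mathrm T}v+2(u-u')^{\mathrm T}(v-w)\\
&\le\tfrac58a-\tfrac52\|u-u'\|^2+2\|u-u'\|\,\|v-w\|\\
&\le\tfrac58a+\tfrac25\|v-w\|^2 .
\end{aligned} \tag{3.7}
$$

Substituting (3.4), (3.6) and (3.7) into (2.2), we get

$$
\begin{aligned}
E(u,\bar v)&\le\frac12\Big(\frac98a+8\sigma-S\Big)+\frac12\Big(\frac78a+2\sigma+S\Big)+\Big(\frac15-\frac14\Big)\|v-w\|^2\\
&\le a+5\sigma .
\end{aligned}
$$

This proves (3.3). ∎

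**Remark 3.1.** For $\tau=1/2$ and $\rho=r$, inequality (3.3) reads $2u^{\mathrm T}\bar v\ge\|\bar v\|^2+\gamma^2/2$. Therefore

$$\bar v\ne0,\qquad u^{\mathrm T}\bar v\ge\frac\gamma{\sqrt2}\|\bar v\|\ge\frac35c\|\bar v\|. \tag{3.8}$$

This angle bound does not depend on $r/\ell$.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\epsilon>0$. Choose $\ell>0$ such that*

$$\|F(y)-F(z)\|\le\frac{c\epsilon}{15}\qquad\text{whenever } z\in B(x_0,5R/c)\text{ and }\|y-z\|\le\ell. \tag{3.9}$$

*For any answers satisfying (1.5), Algorithm 2.2 makes at most*

$$\frac{300}c\max\Big\{1,\frac R\ell\Big\}^{94/c^2} \tag{3.10}$$

*queries, and at least one query point $z$ satisfies $\|F(z)\|\le\epsilon$. The algorithm stores $O(c^{-2}\log(2+R/\ell))$ vectors.*

*In particular, if $F$ is $L$-Lipschitz and $\ell=c\epsilon/(15L)$, the number of queries is at most*

$$\frac{300}{c}\max\Big\{1,\frac{15LR}{c\epsilon}\Big\}^{94/c^2}.$$

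*Proof.* The last iteration makes one query, at $x_k$. By Lemma 2.1, each earlier iteration makes at most $72(R_k/\ell)^p$ queries. We have

$$1-(1-c^3/300)^p\ge1-\exp(-94c/300)\ge c/4 ,$$

so summing the geometric series gives (3.10). The storage bound also follows from Lemma 2.1.

Since $\sum_k\alpha_k\le3R/c$, Lemma 2.1(2) shows that every query point lies in $B(x_0,5R/c)$. Suppose that all query points have residual greater than $\epsilon$. Then all of them are regular by (3.9). We prove by induction that

$$D_k:=\operatorname{dist}(x_k,\Omega)\le R_k. \tag{3.11}$$

If $D_k\le r_k$, then

$$D_{k+1}\le r_k+\alpha_k=(1-c^2/100)R_k\le R_{k+1}.$$

Otherwise $r_k<D_k\le R_k$. Let $x^*$ be a nearest solution and put $h=(x_k-x^*)/D_k$. Lemma 3.1 gives a normal pair $(r_k,u)$ at $x_k$ with

$$u^{\mathrm T}h\ge r_k/D_k\ge1-c^2/50.$$

Thus $\|u-h\|\le c/5$, and (3.8) yields $h^{\mathrm T}d_k\le-2c/5$. Consequently,

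$$D_{k+1}^2\le D_k^2-\tfrac45c\,\alpha_kD_k+\alpha_k^2 .$$

The right side increases with $D_k$ on $[r_k,R_k]$. Hence

$$D_{k+1}^2\le R_k^2\Big(1-\frac{c^3}{125}+\frac{c^4}{10^4}\Big)\le R_k^2\Big(1-\frac{c^3}{150}\Big)\le R_{k+1}^2 ,$$

which proves (3.11).

At the last iteration $D_k\le\ell$. Then (3.9) gives $\|F(x_k)\|\le c\epsilon/15$ at the query point $x_k$, a contradiction. ∎

**Remark 3.2.** By uniform continuity on compact sets, every continuous $F$ admits an $\ell$ satisfying (3.9).

The theorem also covers systems that need not be pseudomonotone or continuous. Suppose that we can evaluate only $G(x)=M(x)F(x)$, where $F$ is as in Theorem 3.1. Let the unknown matrices $M(x)$ be symmetric positive definite, with condition number at most $\chi$. By the Kantorovich inequality, $G(x)/\|G(x)\|$ satisfies (1.5) outside $\Omega$ with $c=2\sqrt\chi/(1+\chi)$. No bound on the size or the variation of $M$ is needed.

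Theorem 3.1 does not say which query point has a small residual. The usual stopping test $\|F(z)\|\le\epsilon$ identifies it, if that test is available. Under the following assumption no such test is needed.

**Assumption 3.2.** *$F$ is $L$-Lipschitz, and there are $x^*\in\Omega$ and $\mu>0$ such that $\|F(x)\|\ge\mu\|x-x^*\|$ for all $x$. The ratio $\kappa=L/\mu$ is known.*

This assumption gives $\Omega=\{x^*\}$. Its inequality holds, for example, if $F$ is $\mu$-strongly monotone. Set

$$s=\frac{c^2R}{100\kappa},\qquad \ell=\frac{c^3s}{300\kappa}. \tag{3.12}$$

The next procedure looks for answers near $z$ that cannot all be explained by a nearly constant $F$.

**Algorithm 3.1** (test of a point $z$).

*Step 0: Query $z$, call the answer $b_1$, and put $j=1$.*

*Step 1: If $j>\gamma^{-2}$, accept $z$ and stop.*

*Step 2: Choose a unit vector $h$ with $b_j=\|b_j\|h$, and run $V(z-sh,(1-c^2/10)s,1/2)$.*

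*Step 3: If some answer $g$ received in Step 2 satisfies $g^{\mathrm T}h\le0$, put $b_{j+1}=b_j+g$, increase $j$ by one, and return to Step 1. Otherwise reject $z$ and stop.*

**Lemma 3.4.** *Let Assumptions 3.1 and 3.2 hold. Algorithm 3.1 rejects $z$ if $\|z-x^*\|>R/2$, and accepts $z$ if $\|z-x^*\|\le c^2s/20$.*

*Proof.* (1) Let $\|z-x^*\|>R/2$, so that $\|F(z)\|>\mu R/2$. By Lemma 2.1, every query point $y$ lies within $3s/c$ of $z$. Therefore

$$\|F(y)-F(z)\|\le\frac{3Ls}c=\frac{3c\mu R}{100}\le\frac c{16}\|F(z)\|.$$

Together with (1.5), this shows that every answer $g$ satisfies $F(z)^{\mathrm T}g\ge\gamma\|F(z)\|$. Hence $\|b_j\|\ge\gamma j$. On the other hand, Step 3 ensures that $\|b_j\|^2\le j$. Thus $j\le\gamma^{-2}$ throughout, and $z$ is rejected.

(2) Let $\|z-x^*\|\le c^2s/20$. Suppose that, in some execution of Step 2, all answers satisfy $g^{\mathrm T}h>0$. By Lemma 2.1, the output $\bar v$ satisfies $h^{\mathrm T}\bar v\ge0$, and every query point $y$ satisfies $h^{\mathrm T}(z-y)\ge s$. Hence $\|y-x^*\|\ge s/2$ and $\|F(y)\|\ge\mu s/2$. Since $L\ell\le c\mu s/30$, all these points are regular.

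Put $x=z-sh$ and $r=(1-c^2/10)s$. Then $\|x-x^*\|>r$, so Lemma 3.1 gives a normal pair $(r,u)$ at $x$ with

$$r\le u^{\mathrm T}(x-x^*)\le-s\,u^{\mathrm T}h+c^2s/20 .$$

It follows that $\|u+h\|^2\le\frac3{10}c^2$. But (3.8) gives $\bar v\ne0$ and $(u+h)^{\mathrm T}\bar v\ge\frac35c\|\bar v\|$, so $\|u+h\|^2\ge\frac9{25}c^2$. This contradiction shows that Step 3 never rejects $z$. ∎

A *stage* runs Algorithm 2.2 with the parameters (3.12) and applies Algorithm 3.1 to each of its query points. The stage returns the first accepted point. The next stage starts from that point with $R$ replaced by $R/2$.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold. For any answers satisfying (1.5), every stage returns a point after at most*

$$\big(210\,\kappa/c^3\big)^{284/c^2}$$

*queries. The point $\bar x_i$ returned by stage $i$ satisfies $\|\bar x_i-x^*\|\le2^{-i}R$.*

*Proof.* It suffices to treat the first stage. Put $\epsilon=\mu c^2s/20$, so that $L\ell=c\epsilon/15$. By Theorem 3.1, some query point $z$ of Algorithm 2.2 has $\|F(z)\|\le\epsilon$, and hence $\|z-x^*\|\le c^2s/20$. By Lemma 3.4, this point is accepted unless an earlier one was. The same lemma shows that the accepted point lies within $R/2$ of $x^*$.

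One query of Algorithm 2.2, together with its test, costs at most

$$2+72\gamma^{-2}(s/\ell)^p\le100c^{-2}(s/\ell)^p$$

queries. We have $s/\ell=300\kappa/c^3$ and $R/\ell=3\cdot10^4\kappa^2/c^5$. By (3.10), the stage costs at most

$$\frac{3\cdot10^4}{c^3}\Big(\frac{9\cdot10^6\,\kappa^3}{c^8}\Big)^p\le\Big(\frac{210\,\kappa}{c^3}\Big)^{3p+2}.$$

Since $3p+2\le284/c^2$, the proof is complete. ∎

## 4. Lower bounds

In this section a method is deterministic, starts at $0$, and may query arbitrary points $x_1,\dots,x_N$. Its output counts as one of these queries. It may know $L$, $\mu$ and $\|x^*\|$. We fix $c\in(0,1)$ and put $\theta=\sqrt{1-c^2}$. Two nonzero vectors make an angle with cosine at least $c$ whenever their distance is at most $\theta$ times the norm of either one.

We first show that the separation property is not enough, even when approximate magnitudes are supplied. We use a theorem of Benyamini and Sternfeld [17]: in every infinite-dimensional normed space, there is a Lipschitz map from the closed unit ball onto the unit sphere that fixes each point of the sphere.

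**Theorem 4.1.** *There is an absolute constant $L$ with the following property. Let $R=6/\theta$, $\mu=\theta^2/36$ and $n\ge2N+1$. For every deterministic method, there are an $L$-Lipschitz map $F$ on $\mathbb R^n$ and a zero $x^*$ with $\|x^*\|=R$ and*

$$F(x)^{\mathrm T}(x-x^*)=\mu\|x-x^*\|^2\qquad\text{for all }x, \tag{4.1}$$

*together with answers $G_i$ such that, for $i=1,\dots,N$,*

$$\|G_i-F(x_i)\|\le\theta\|F(x_i)\|,\qquad\|x_i-x^*\|\ge R .$$

*Proof.* Let $H$ be a real infinite-dimensional separable Hilbert space, and let $J$ be a skew-adjoint isometry of $H$. Let $P$ be the map from [17], extended by the identity outside the unit ball, and let $K$ be its Lipschitz constant. The map $G=JP$ satisfies

$$\|G(f)\|=\max\{1,\|f\|\},\qquad|\langle G(f),f\rangle|\le1,\qquad f\in H. \tag{4.2}$$

The adversary maintains a subspace $W\subset\mathbb R^n$, initially $\{0\}$, and a linear isometry $T:W\to H$. Given $x_i$, it first extends $T$ so that $x_i\in W$. It then extends $T$ so that $G(Tx_i)\in T(W)$, and answers $G_i=T^{-1}G(Tx_i)$. Each query adds at most two dimensions to $W$.

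After $N$ queries, choose $x^*\perp W$ with $\|x^*\|=R$, and extend $T$ by zero on $W^\perp$. Writing $y=x-x^*$, define

$$F(x)=\mu y+Q(y)\,T^*G(Ty),\qquad Q(y)=\min\{1,\|y\|\}\Big(I-\frac{yy^{\mathrm T}}{\|y\|^2}\Big),\quad Q(0)=0 .$$

Then $F(x^*)=0$ and (4.1) holds. We have $\|Q(y)\|\le1$ and $\|T^*G(Ty)\|\le\max\{1,\|y\|\}$. The local Lipschitz constant of $Q$ at $y$ is at most $2/\max\{1,\|y\|\}$. Hence $F$ is Lipschitz with constant $L=K+3$.

At a query point, $Ty=Tx_i$ and $\|y\|^2=\|x_i\|^2+R^2$. By (4.2),

$$R\le\|y\|\le2R\|G_i\|,\qquad |G_i^{\mathrm T}y|=|G_i^{\mathrm T}x_i|\le1\le\|G_i\|.$$

Therefore

$$\|F(x_i)-G_i\|\le\mu\|y\|+\frac{|G_i^{\mathrm T}y|}{\|y\|}\le\frac3R\|G_i\|=\frac\theta2\|G_i\|.$$

This implies $\|G_i\|\le2\|F(x_i)\|$, and the claim follows. ∎

Here $L/\mu$ is a constant multiple of $\theta^{-2}$. Thus, in the class (4.1), a relative error of order $\sqrt{\mu/L}$ can prevent any decrease of the distance for about $n/2$ queries. This matches the threshold of [9]. If such a map is also pseudomonotone, Theorem 3.2 applies for every $\theta<1$.

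Next we show that the exponent must depend on $c$. The proof is a polynomial approximation argument in the spirit of [10, 16].

**Proposition 4.1.** *Let $\beta=\frac2\pi\arcsin c$, $N\ge2$ and $n\ge2N+1$. For every deterministic method, there is an affine map $F$ on $\mathbb R^n$ that is $8$-Lipschitz and strongly monotone with modulus $\mu=c^2N^{-\beta}/2$. Its zero has $\|x^*\|=1$, and there are answers satisfying (1.5) for which $\|x_i-x^*\|>1/3$ for all $i\le N$.*

*Proof.* Put $q=1-1/N$ and $\nu=(1-q)^\beta/q$, so that $N^{-\beta}\le\nu\le2$. Define

$$\psi_0(\zeta)=-\frac{(1-\zeta)^\beta}{\zeta},\qquad\psi=\psi_0+\nu,\qquad\phi=\psi+\theta|\psi| .$$

For $\zeta=e^{\mathrm i\omega}$ with $0<\omega<2\pi$, the argument of $\psi_0(\zeta)$ is $(\pi-\omega)(1-\beta/2)$. Hence $\operatorname{Re}\psi_0\ge-\theta|\psi_0|$ on the unit circle. It follows that, on the circle,

$$\operatorname{Re}\phi\ge(1-\theta)\nu\ge\mu,\qquad |\phi|\le8 .$$

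Let $H_0$ be the real Hilbert space of $L^2$ functions on the circle with real Fourier coefficients, using normalized measure. Let $H$ be as in the previous proof. On $H_0\oplus H$, let $A$ and $B$ act on $H_0$ as multiplication by $\phi$ and $\psi$, respectively, and on $H$ as the identity. Then $\|A\|\le8$, $\langle Af,f\rangle\ge\mu\|f\|^2$ and $\|(A-B)f\|\le\theta\|Bf\|$. Thus $B$ is injective, and

$$\langle Af,Bf\rangle\ge c\|Af\|\,\|Bf\|. \tag{4.3}$$

Let $\xi=\sqrt{1-q^2}/(1-q\zeta)\in H_0$. Then $\|\xi\|=1$, and $|\xi|^2$ is the Poisson kernel at $q$. Let $\Pi$ be a real polynomial of degree at most $j$ with $\Pi(0)=1$. The function $\zeta^j\Pi(\psi(\zeta))$ is analytic in the disk and continuous on its closure. Since $\psi(q)=0$, its value at $q$ is $q^j$. The Poisson formula and the Cauchy–Schwarz inequality give

$$\|\Pi(B)\xi\|\ge q^j. \tag{4.4}$$

Put $\mathcal K_j=\operatorname{span}\{B\xi,\dots,B^j\xi\}$. The adversary again builds an isometry $T$. After $j$ queries, its range is $\mathcal K_j\oplus Z$ for some finite-dimensional $Z\subset H$. Given $x_{j+1}$, the adversary sends any new direction of this point into $H$, enlarging $Z$. It then enlarges the range to $\mathcal K_{j+1}\oplus Z$ and answers with the unit vector in the direction of $T^{-1}B(Tx_{j+1}-\xi)$. By (4.4),

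$$\|Tx_{j+1}-\xi\|\ge q^{N-1}>1/3 .$$

Finally, extend $T$ to an isometry on $\mathbb R^n$ whose range contains $\xi$. Put $x^*=T^*\xi$ and $F(x)=T^*AT(x-x^*)$. This map has the required constants. The answers satisfy (1.5) by (4.3), because each $B(Tx_i-\xi)$ lies in the range of $T$. ∎

In this example $\kappa=16N^\beta/c^2$, and every queried residual exceeds $\mu/3$. Hence the exponent of $\kappa$, or of $LR/\epsilon$, in any deterministic dimension-free bound is at least $1/\beta\ge1/c$.

## 5. Conclusion

For solvable Lipschitz pseudomonotone equations, directions within any fixed acute angle of the residual suffice to reach a small residual in polynomially many queries, independently of the dimension. Under Assumption 3.2, they also suffice for R-linear convergence without a stopping test. The proof uses pseudomonotonicity between points that are not solutions, and Theorem 4.1 shows that the separation property alone cannot replace it.

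The best exponent is not determined here. For deterministic methods and $c<1$, the residual exponent lies between $1/c$ and $94/c^2$. The bounds are too large to recommend the method for computation, and we report no numerical experiments. Closing this gap and finding a practical variant remain open.
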